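\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Discrete-Time Proof of Two-Sided R\'enyi Convergence\\ for Langevin MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate sampler for $\exp(-f)$ can replace an exact one in a differentially private algorithm if the two are close in R\'enyi divergence in both directions. Ganesh and Talwar showed that, for smooth and strongly convex $f$, discretized Langevin dynamics achieves this in a number of steps nearly linear in the dimension. We give a short proof of their theorem that stays in discrete time. It uses no diffusion process, no log-Sobolev inequality and no conditioning on good events. Its main step is that one iteration with step size $\eta$ increases either $\alpha$-R\'enyi divergence between the iterate and the target by at most $4\alpha L^2\eta^2 d$, whatever the current distribution. This follows from post-processing and the Pr\'ekopa--Leindler inequality. The proof also lowers the iteration count of the two-sided guarantee from $\tilde O(\alpha^2L^4d/\eps^2)$ to $\tilde O(\alpha L^2d/\eps)$.
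\end{abstract}

\section{Introduction}

Running the exponential mechanism \citep{MT07} over $\Rd$ means drawing a sample from a density $R\propto e^{-f}$. Usually this can only be done approximately. One of the cheapest methods is the discretized Langevin dynamics
\begin{equation}\label{eq:ula}
x_{k+1}=x_k-\eta\nabla f(x_k)+\xi_k,\qquad \xi_k\sim N(0,2\eta I_d)\ \text{independent}.
\end{equation}
Its output distribution $P$ is biased. To inherit the privacy of $R$, it must be close to $R$ in a sense that accounts for rare events.

\citet{GT20} proved such a guarantee for smooth and strongly convex $f$, by bounding both R\'enyi divergences $D_\alpha(P\|R)$ and $D_\alpha(R\|P)$. They compare \eqref{eq:ula} with the Langevin diffusion on the event that neither process moves far within a step. They then prove tail bounds for that event and remove the conditioning, once for each process. Finally they show that the diffusion converges in both directions. This last part uses log-Sobolev inequalities and hypercontractivity, following \citet{VW19}.

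The simplest later analysis we know of is that of \citet{CELSZ21}. It is shorter and sharper, and it needs only a log-Sobolev inequality in place of convexity. It interpolates \eqref{eq:ula} in continuous time, derives a differential inequality for the divergence, and controls the error terms by changes of measure. It bounds $D_\alpha(P\|R)$ only.

In this work we prove the two-sided theorem without any continuous-time process. Apart from standard properties of R\'enyi divergence, the only result we quote is the Pr\'ekopa--Leindler inequality. The whole discretization analysis concerns a single step of \eqref{eq:ula}, and one computation handles both directions.

\subsection{On the Two Directions of R\'enyi Divergence}

Privacy needs both directions. Let $R,R'$ be the targets for two adjacent databases, and let $P,P'$ be their approximations. To bound the probability of an event under $P$ by its probability under $P'$, one passes from $P$ to $R$, then to $R'$, then to $P'$. The first comparison uses $D_\alpha(P\|R)$ and the last uses $D_\alpha(R'\|P')$.

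The two directions make opposite demands on the initial distribution. For one divergence to be finite its tails must not be much heavier than those of $R$, and for the other they must not be much lighter. For instance, $D_2(N(0,I_d)\|R)=\infty$ when $f(x)=\norm{x}^2$. For this reason Section~5 of \citet{GT20} needs a separate argument to make the bound two-sided. We never use the divergence of the initial distribution. We use only an exponential moment of it.

\subsection{Other Related Work}

Several parts of our proof are known. Comparing the chain with a copy of itself started at $R$ is the plan that \citet{AC23a} follow for the underdamped dynamics, where they bound the error of that copy with Girsanov's theorem. That two copies of the chain become close is privacy amplification by iteration \citep{FMTT18}, which \citet{AT22} applied to \eqref{eq:ula}. Our Lemma~\ref{lem:forget} and the proof of Corollary~\ref{cor:forget} are instances of Theorems~3.2 and~3.7 of \citet{AC23b}. The moment bounds of Lemma~\ref{lem:light} are standard. We prove all of these in full.

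What we believe to be new is the discretization argument of Section~\ref{sec:onestep}, which draws on three earlier ideas. \citet{LC22} split the noise in \eqref{eq:ula} into two halves in order to view the step as an inexact Gibbs sampler, namely the proximal sampler of \citet{TP18} and \citet{LST21}. We split the noise in the same way, but compare with a different joint distribution. Choosing a backward kernel freely is a familiar device in sequential Monte Carlo \citep{DDJ06}. Our use of the Pr\'ekopa--Leindler inequality is the one in \citet{Mau91}; see also \citet{BL00}.

Other bounds on $D_\alpha(P\|R)$ were given by \citet{EHZ22}. \citet{AC24} develop a local error framework that extends to R\'enyi divergence, and verify its one-step hypothesis for \eqref{eq:ula} with Girsanov's theorem. \citet{BMW26} treat unadjusted Hamiltonian Monte Carlo by coupling it with the exact Hamiltonian flow.

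\subsection{Results and Techniques}

The result we reprove is the following.\footnote{Two conventions are implicit in the original statement. First, logarithms inside $O$ and $\tilde O$ are read as being at least $1$, since otherwise the parameters are undefined at $\alpha=1$ or $L=1$. Second, $\eps$ is bounded. Some bound is necessary: for $f(x)=\norm{x}^2/2$ and $\eps=d^{2/3}$ the statement would allow $\eta=1$, and then $P=N(0,2I_d)$ and $D_2(P\|R)=\infty$.}

\begin{theorem}[{\citealp[Theorem 1]{GT20}}]\label{thm:gt}
Let $\alpha\ge1$ and $0<\eps\le1$. Suppose that $f$ is $1$-strongly convex, $L$-smooth and minimized at $0$, and let $R\propto e^{-f}$. Start \eqref{eq:ula} from $N(0,I_d)$ and let $P$ be its distribution after $\tau/\eta=\tilde O(\alpha^2L^4d/\eps^2)$ steps, where
\[
\tau=O\Big(\alpha\ln\frac{d\ln L}{\eps}\Big),\qquad
\eta=\tilde O\Big(\frac{1}{\tau L^4\ln^2\alpha}\cdot\frac{\eps^2}{d}\Big).
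\]
Then $D_\alpha(P\|R)\le\eps$ and $D_\alpha(R\|P)\le\eps$.
\end{theorem}

We deduce it from a stronger statement with explicit constants. Call a distribution $\mu$ on $\Rd$ \emph{light} if $\ex_{x\sim\mu}\,e^{\norm{x}^2/4}\le e^d$. The distribution $N(0,I_d)$ is light.

\begin{theorem}\label{thm:main}
Let $\alpha,\eps,f,R$ be as in Theorem~\ref{thm:gt}, and put $\tau_0=\ln(10\alpha d/\eps)$. Start \eqref{eq:ula} from any light distribution and let $P$ be its distribution after $T$ steps. If
\[
\eta\le\frac{\eps}{100\,\alpha L^2d\,\tau_0}\qquad\text{and}\qquad T\eta\ge\tau_0,
\]
then $D_\alpha(P\|R)\le\eps$ and $D_\alpha(R\|P)\le\eps$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Source & Divergences bounded & Iterations\\
\hline
\citet{GT20} & both directions & $\tilde O(\alpha^2L^4d/\eps^2)$\\
\hline
\citet{CELSZ21} & $D_\alpha(P\|R)$ & $\tilde O(\alpha L^2d/\eps+\alpha^2L^2)$\\
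\hline
Theorem~\ref{thm:main} & both directions & $\tilde O(\alpha L^2d/\eps)$\\
\hline
\end{tabular}
\caption{Steps of \eqref{eq:ula} that suffice for $\alpha$-R\'enyi divergence $\eps$ when $f$ is $1$-strongly convex and $L$-smooth. The second row needs an initial distribution with finite $2$-R\'enyi divergence from $R$.}
\label{fig:results}
\end{figure}

Figure~\ref{fig:results} compares the iteration counts. The proof of Theorem~\ref{thm:main} has two parts.

The first part shows that a chain started at $R$ moves away from $R$ slowly. Write one step as $x\mapsto y\mapsto x'$, where $y$ is the gradient step plus half of the noise, and $x'$ is $y$ plus the other half. If we replaced the second half by a draw from the posterior of $x$ given $y$ under the prior $R$, the step would preserve $R$ exactly. This posterior is close to the Gaussian that the algorithm actually uses. In the gradient of their log-ratio, everything cancels except the Hessian of $f$ times a noise vector. The Pr\'ekopa--Leindler inequality turns this into a cost of $O(\alpha L^2\eta^2d)$ per step.

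The second part shows that two chains with light initial distributions are close after $\tau_0/\eta$ steps. Every iterate is light, so we can apply both parts to the last $\tau_0/\eta$ steps of the run and ignore the earlier ones.

Section~\ref{sec:prelim} lists the facts we use. Sections~\ref{sec:onestep} and~\ref{sec:start} contain the two parts, and the latter ends with the proofs of both theorems. Section~\ref{sec:moments} proves the moment bounds, and Section~\ref{sec:discussion} closes with some questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Discretized Dynamics and Standing Assumptions}

Norms are Euclidean. Like \citet{GT20}, we take $f$ to be twice differentiable,\footnote{This is only a convenience. The Hessian appears in \eqref{eq:contract}, which is standard without it, and in \eqref{eq:gradient}, which we only integrate along segments. On a segment $\nabla f$ is Lipschitz, so the same computation is valid almost everywhere on it.} so that our assumptions read $I_d\preceq\nabla^2f\preceq LI_d$ and $\nabla f(0)=0$. Let
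\[
g(x)=x-\eta\nabla f(x).
\]
Throughout, $0<\eta\le1/(2L)$. The Jacobian $I_d-\eta\nabla^2f$ of $g$ then has eigenvalues in $[0,1-\eta]$, so
\begin{equation}\label{eq:contract}
\norm{g(x)-g(x')}\le(1-\eta)\norm{x-x'},\qquad g(0)=0.
\end{equation}
We write $\mu K^n$ for the distribution after $n$ steps of \eqref{eq:ula} from the initial distribution $\mu$, and $\delta_x$ for the point mass at $x$. A distribution and its density share one symbol. The density of $N(0,\eta I_d)$, which is half of the noise of one step, is denoted by $\gamma$.

\subsection{R\'enyi Divergence}

\begin{definition}[R\'enyi Divergence]
For $\alpha>1$, let $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\int\mu^\alpha\nu^{1-\alpha}$, with densities taken with respect to any common dominating measure. The value is $\infty$ unless $\mu\ll\nu$. For $\alpha=1$, $D_\alpha$ is the KL divergence.
\end{definition}

\begin{fact}[Basic Properties; \citealp{vEH14}]\label{fact:basic}
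$D_\alpha$ is nondecreasing in $\alpha$. It does not increase when the same randomized map is applied to both arguments (post-processing). Also $D_\alpha(N(x,\sigma^2I_d)\|N(x',\sigma^2I_d))=\alpha\norm{x-x'}^2/(2\sigma^2)$.
\end{fact}

\begin{fact}[Composition; {\citealp[Proposition 1]{Mir17}}]\label{fact:comp}
Draw $v\sim\mu$ and then $w\sim\nu_v$. Draw $v'\sim\mu'$ and then $w'\sim\nu'_{v'}$. The $\alpha$-R\'enyi divergence of the law of $w$ from the law of $w'$ is at most $D_\alpha(\mu\|\mu')+\sup_vD_\alpha(\nu_v\|\nu'_v)$.
\end{fact}

\begin{fact}[Weak Triangle Inequality; {\citealp[Proposition 11]{Mir17}}]\label{fact:triangle}
For $\alpha>1$ and positive densities $\mu,\nu,\rho$,
\[
D_\alpha(\mu\|\rho)\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(\mu\|\nu)+D_{2\alpha-1}(\nu\|\rho).
\]
\end{fact}

\subsection{The Pr\'ekopa--Leindler Inequality}

\begin{fact}[Pr\'ekopa--Leindler; see \citealp{Gar02}]\label{fact:pl}
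Let $u,v,w:\Rd\to[0,\infty)$ be measurable, with $u(x)v(x')\le w\big(\frac{x+x'}2\big)^2$ for all $x,x'$. Then $\int u\int v\le(\int w)^2$.
\end{fact}

\section{Langevin Dynamics Started at the Target}\label{sec:onestep}

For a distribution $\mu$, let $\bar\mu(y)=\ex_{x\sim\mu}\,\gamma(y-g(x))$ be the density after the gradient step and half of the noise. It is positive, and $\mu K=\bar\mu*\gamma$. Define $\phi_y(x)$ by
\begin{equation}\label{eq:bayes}
R(x)\,\gamma(y-g(x))=\bar R(y)\,\gamma(x-y)\,e^{\phi_y(x)}.
\end{equation}
Thus $\gamma(x-y)e^{\phi_y(x)}$ is the posterior density of $x$ given $y$, and it integrates to $1$ over $x$. Taking logarithms in \eqref{eq:bayes} and differentiating in $x$ gives
\begin{equation}\label{eq:gradient}
\begin{aligned}
\nabla\phi_y(x)&=-\nabla f(x)+\frac1\eta\big(I_d-\eta\nabla^2f(x)\big)(y-g(x))+\frac{x-y}\eta\\
&=-\nabla^2f(x)\,(y-g(x)),
\end{aligned}
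\end{equation}
because $y-g(x)=y-x+\eta\nabla f(x)$. We first turn this identity into a bound on exponential moments of $\phi_y$, of either sign.

\begin{lemma}\label{lem:moment}
If $1\le|\lambda|\le1/(4L\eta)$, then for every $y$,
\[
\int\gamma(x-y)\exp\Big(\lambda\phi_y(x)-2\lambda^2L^2\eta\norm{y-g(x)}^2\Big)\dd x\le1.
\]
\end{lemma}

\begin{proof}
Take any $x,x'$ and let $r=\norm{x-x'}$. By \eqref{eq:gradient} and \eqref{eq:contract}, at distance $t$ from $x$ the gradient of $\phi_y$ has norm at most $L(\norm{y-g(x)}+t)$. Integrating along the segment from $x$ to $x'$,
\[
\lambda\phi_y(x)-\lambda\phi_y(x')
\le|\lambda|L\norm{y-g(x)}\,r+\frac{|\lambda|Lr^2}2
\le2\lambda^2L^2\eta\norm{y-g(x)}^2+\frac{r^2}{8\eta}+\frac{r^2}{8\eta},
\]
where we used AM--GM on the first term and $|\lambda|L\le1/(4\eta)$ on the second. Let $u(x)$ be the integrand in the lemma, and let $v(x')=\gamma(x'-y)e^{-\lambda\phi_y(x')}$. By the last display and the parallelogram law,
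\[
u(x)v(x')\le\gamma(x-y)\,\gamma(x'-y)\,e^{r^2/(4\eta)}=\gamma\Big(\frac{x+x'}2-y\Big)^2.
\]
Fact~\ref{fact:pl} gives $\int u\int v\le1$. Since $|\lambda|\ge1$, the function $s\mapsto s^{-\lambda}$ is convex on $(0,\infty)$. By Jensen's inequality, $\int v\ge\big(\int\gamma(x'-y)e^{\phi_y(x')}\dd x'\big)^{-\lambda}=1$. Hence $\int u\le1$.
\end{proof}

The next lemma absorbs the quadratic term in Lemma~\ref{lem:moment} by slightly changing the variance of the Gaussian on the left side of \eqref{eq:bayes}. This does not change the marginal of $x$.

\begin{lemma}\label{lem:onestep}
Let $\alpha\ge2$ and $\eta\le1/(4\alpha L)$. For every distribution $\mu$,
\begin{align*}
D_\alpha(\mu K\|R)&\le D_\alpha(\mu\|R)+4\alpha L^2\eta^2d,\\
D_\alpha(R\|\mu K)&\le D_\alpha(R\|\mu)+4\alpha L^2\eta^2d.
\end{align*}
In particular, $D_\alpha(RK^n\|R)$ and $D_\alpha(R\|RK^n)$ are at most $4\alpha L^2\eta^2dn$.
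\end{lemma}

\begin{proof}
Take $\lambda=1-\alpha$ for the first inequality and $\lambda=\alpha$ for the second. Let $s=4\lambda L^2\eta^2$, so that $|s|\le1/8$. The density of $N(0,\frac\eta{1+s}I_d)$ is
\[
\tilde\gamma(z)=(1+s)^{d/2}\,\gamma(z)\,e^{-2\lambda L^2\eta\norm{z}^2}.
\]
Consider the two joint densities
\[
A(x,y)=\bar\mu(y)\,\gamma(x-y),\qquad B(x,y)=R(x)\,\tilde\gamma(y-g(x)).
\]
Their $x$-marginals are $\mu K$ and $R$. By \eqref{eq:bayes},
\[
A^{1-\lambda}B^\lambda=(1+s)^{\lambda d/2}\,\bar\mu(y)^{1-\lambda}\bar R(y)^\lambda\cdot\gamma(x-y)\exp\Big(\lambda\phi_y(x)-2\lambda^2L^2\eta\norm{y-g(x)}^2\Big).
\]
Integrate over $x$ using Lemma~\ref{lem:moment}, and then over $y$:
\[
\iint A^{1-\lambda}B^\lambda\le(1+s)^{\lambda d/2}\int\bar\mu^{1-\lambda}\bar R^\lambda.
\]
Now take logarithms and divide by $\alpha-1$. For $\lambda=1-\alpha$ we have $-\ln(1+s)\le2|s|$, and so
\[
D_\alpha(A\|B)\le D_\alpha(\bar\mu\|\bar R)+|s|d.
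\]
For $\lambda=\alpha$ we have $\ln(1+s)\le s$ and $\alpha/(\alpha-1)\le2$, and so
\[
D_\alpha(B\|A)\le D_\alpha(\bar R\|\bar\mu)+sd.
\]
In both cases $|s|\le4\alpha L^2\eta^2$. By post-processing we may replace $A,B$ on the left by their marginals $\mu K,R$, and replace $\bar\mu,\bar R$ on the right by $\mu,R$. The last claim follows by induction from $\mu=R$.
\end{proof}

\section{Removing the Restriction on the Initial Distribution}\label{sec:start}

We now compare the chain started at $R$ with the chain we actually run. All we need to know about the two initial distributions is the following lemma, which is proved in Section~\ref{sec:moments}.

\begin{lemma}\label{lem:light}
$R$ and $N(0,I_d)$ are light. If $\mu$ is light, then so is $\mu K$.
\end{lemma}

Let $a_n=e^{2n\eta}-1$. We treat point masses first.

\begin{lemma}\label{lem:forget}
For $\alpha>1$, $n\ge1$ and all $x,x'$, we have $D_\alpha(\delta_xK^n\|\delta_{x'}K^n)\le\alpha\norm{x-x'}^2/(2a_n)$.
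\end{lemma}

\begin{proof}
We use induction on $n$. Let $z=g(x)-g(x')$. We claim that
\begin{equation}\label{eq:induct}
D_\alpha(\delta_xK^n\|\delta_{x'}K^n)\le\frac{\alpha\norm{z}^2}{2(2\eta+a_{n-1})}.
\end{equation}
For $n=1$ this is the Gaussian formula in Fact~\ref{fact:basic}. For $n>1$, let $\theta=2\eta/(2\eta+a_{n-1})$. To sample from $\delta_{x'}K^n$, draw $v\sim N(g(x'),2\eta I_d)$ and run $n-1$ steps from $v$. To sample from $\delta_xK^n$, draw $v\sim N(g(x')+\theta z,2\eta I_d)$ and run $n-1$ steps from $v+(1-\theta)z$. By Fact~\ref{fact:comp} and the induction hypothesis, the divergence is at most
\[
\frac{\alpha\norm{z}^2}2\Big(\frac{\theta^2}{2\eta}+\frac{(1-\theta)^2}{a_{n-1}}\Big),
\]
which equals the right side of \eqref{eq:induct}. The lemma follows from \eqref{eq:induct}, because $\norm{z}^2\le e^{-2\eta}\norm{x-x'}^2$ by \eqref{eq:contract}, and $e^{2\eta}(2\eta+a_{n-1})=e^{2n\eta}-e^{2\eta}(1-2\eta)\ge a_n$.
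\end{proof}

\begin{corollary}\label{cor:forget}
If $\mu,\mu'$ are light, $\alpha>1$ and $a_n\ge4\alpha^2$, then $D_\alpha(\mu K^n\|\mu'K^n)\le8\alpha d/a_n$.
\end{corollary}

\begin{proof}
Draw $x\sim\mu$ and $x'\sim\mu'$ independently, and append to this pair a sample from either $\delta_xK^n$ or $\delta_{x'}K^n$. Discarding the pair leaves a sample from $\mu K^n$ or $\mu'K^n$. Let $c=\alpha(\alpha-1)/a_n\le1/4$. By post-processing and Lemma~\ref{lem:forget},
\[
e^{(\alpha-1)D_\alpha(\mu K^n\|\mu'K^n)}
\le\ex\,e^{(\alpha-1)D_\alpha(\delta_xK^n\|\delta_{x'}K^n)}
\le\ex\,e^{c\norm{x-x'}^2/2}
\le\ex\,e^{c\norm{x}^2}\;\ex\,e^{c\norm{x'}^2}.
\]
By Jensen's inequality, $\ex\,e^{c\norm{x}^2}\le(\ex\,e^{\norm{x}^2/4})^{4c}\le e^{4cd}$, and likewise for $x'$. So the divergence is at most $8cd/(\alpha-1)=8\alpha d/a_n$.
\end{proof}

Both theorems now follow by choosing parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
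Let $n=\lceil\tau_0/\eta\rceil$, so that $n\le T$ and $\tau_0\le n\eta\le2\tau_0$. Let $Q=RK^n$. Since $\eta\le1/(12\alpha L)$, Lemma~\ref{lem:onestep} applies at order $3\alpha$ and gives
\[
D_{3\alpha}(Q\|R),\ D_{3\alpha}(R\|Q)\le12\alpha L^2\eta^2dn\le24\alpha L^2d\,\tau_0\,\eta\le\eps/4.
\]
Let $\mu$ be the distribution after $T-n$ steps, so that $P=\mu K^n$. Both $\mu$ and $R$ are light by Lemma~\ref{lem:light}. Also $a_n\ge e^{2\tau_0}-1\ge99\alpha^2d/\eps\ge4(3\alpha)^2$. Corollary~\ref{cor:forget} at order $3\alpha$ gives
\[
D_{3\alpha}(P\|Q),\ D_{3\alpha}(Q\|P)\le24\alpha d/a_n\le\eps/4.
\]
At order $3\alpha/2\ge3/2$, the coefficient in Fact~\ref{fact:triangle} is at most $2$. Together with monotonicity, this yields
\[
D_\alpha(P\|R)\le D_{3\alpha/2}(P\|R)\le2D_{3\alpha}(P\|Q)+D_{3\alpha}(Q\|R)\le\eps.
\]
The same line with $P$ and $R$ exchanged bounds $D_\alpha(R\|P)$.
\end{proof}

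\begin{proof}[Proof of Theorem~\ref{thm:gt}]
Write $\ell(t)=\max\{1,\ln t\}$. We show that the conclusion holds whenever $\tau/\eta$ is an integer and
\[
\tau\ge5\alpha\,\ell\Big(\frac{d\,\ell(L)}\eps\Big),\qquad
\eta\le\frac1{100\,\tau L^4\ell(\alpha)^2}\cdot\frac{\eps^2}d.
\]
We have $\tau_0=\ln10+\ln\alpha+\ln(d/\eps)\le5\,\ell(\alpha)\,\ell(d/\eps)\le\tau\,\ell(\alpha)/\alpha$. Hence $\tau\ge\tau_0$ and $\tau\,\ell(\alpha)\ge\alpha\tau_0$. As $\eps\le1\le L$, the second inequality gives $\eta\le\eps/(100\alpha L^2d\,\tau_0)$. So Theorem~\ref{thm:main} applies with $T=\tau/\eta$ and the light initial distribution $N(0,I_d)$.
\end{proof}

\section{Proof of the Moment Bounds}\label{sec:moments}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
The function $f(x)-\norm{x}^2/2$ is convex and minimized at $0$, so its value at $x/\sqrt2$ is at most its value at $x$. That is, $f(x/\sqrt2)\le f(x)-\norm{x}^2/4$. Therefore
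\[
\int e^{\norm{x}^2/4-f(x)}\dd x\le\int e^{-f(x/\sqrt2)}\dd x=2^{d/2}\int e^{-f(x)}\dd x,
\]
and $R$ is light. The case $f(x)=\norm{x}^2/2$ shows that $N(0,I_d)$ is light.

For $\xi\sim N(0,2\eta I_d)$ and fixed $x$, completing the square gives
\[
\ex\,e^{\norm{g(x)+\xi}^2/4}=(1-\eta)^{-d/2}\exp\Big(\frac{\norm{g(x)}^2}{4(1-\eta)}\Big)\le e^{\eta d}\Big(e^{\norm{x}^2/4}\Big)^{1-\eta},
\]
where we used $\eta\le1/2$ and \eqref{eq:contract}. Now average over $x\sim\mu$ with $\mu$ light. By Jensen's inequality the result is at most $e^{\eta d}e^{(1-\eta)d}=e^d$.
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

\citet{GT20} asked whether the stationary distribution $P_\infty$ of \eqref{eq:ula} is also close to $R$. \citet{CELSZ21} answered this for $D_\alpha(P_\infty\|R)$, and Theorem~\ref{thm:main} gives both directions. Indeed, the iterates converge weakly to $P_\infty$ because $g$ is a contraction. So $P_\infty$ is light by Lemma~\ref{lem:light} and Fatou's lemma, and we may use it as the initial distribution.

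The step size must shrink at least linearly in $1/\alpha$, as it does in Lemma~\ref{lem:onestep}. For $f(x)=L\norm{x}^2/2$, each coordinate of $P_\infty$ has variance $1/(L(1-\eta L/2))$, and $D_\alpha(P_\infty\|R)$ is infinite once $\eta\ge2/(\alpha L)$.

We have treated only the main theorem of \citet{GT20}, and not their discretization bounds for Lipschitz $f$ or for the underdamped dynamics. It would be interesting to find an analogue of \eqref{eq:gradient} for the latter. Section~\ref{sec:onestep} uses convexity only to bound the Lipschitz constant of $g$, whereas Section~\ref{sec:start} relies on contraction. We do not know whether an equally short argument gives a two-sided bound under a log-Sobolev inequality alone.

\end{document}
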